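# Dynamical Universality of Distributed Multi-Step $Q$-Learning with Applications to Polyak–Ruppert Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed $J$-step $Q$-learning, $N$ agents run greedy rollouts in their own environments and a server averages the returns. In well-mixing environments, the mean update for each fixed greedy policy is a span contraction, which suggests convergence up to a small heterogeneity bias. We ask which long-run behaviors this tabular algorithm can actually have. For all $N,J\ge2$, we show that it can carry out stochastic approximation for *any* inward-pointing polynomial vector field on a cube. This holds even when the agents share their rewards and all transition kernels are arbitrarily close to uniform. As a consequence, the Polyak–Ruppert average can fail to converge, almost surely and from every initialization. We also show that these effects are confined to a ball whose radius is quadratic in the heterogeneity, and that an action gap exceeding this radius yields a parameter-free $O(1/\sqrt{NT})$ rate. The quadratic order is sharp.

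## 1 Introduction

Multi-step returns are a standard tool in Reinforcement Learning (RL). Under the average-reward criterion they have a further attraction: several transitions may contract the span semi-norm

$$\|v\|_{\rm sp}:=\max_k v(k)-\min_k v(k)$$

even when one transition does not. Zhang, Zhang, and Maguluri (2021) and Chen et al. (2025) analyze synchronous $J$-step $Q$-learning under such a contraction hypothesis.

Naskar, Thoppe, and Gupta (2025) distribute this algorithm over $N$ agents with different Markov Decision Processes (MDPs). They take its mean operator to be a span contraction once $J$ is at least the number of states. From this they deduce that Polyak–Ruppert averaging (Polyak and Juditsky 1992) gives a parameter-free $\tilde O(1/\sqrt{NT})$ rate.

However, mixing provides a contraction only while the rollout policy is held fixed. Saha et al. (2026) observe that greedy rollouts do not estimate the $J$-fold composition of the Bellman operator, and they redesign the single-agent estimator. This leaves the behavior of the original distributed algorithm unknown.

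Neighboring results suggest that it should converge. With one agent, it is a form of optimistic policy iteration, which converges under discounting (Tsitsiklis 2002). With one step, heterogeneous agents solve their averaged MDP (Jin et al. 2022; Wang, Yang, and Su 2025). Missing fixed points and chattering are familiar under function approximation (de Farias and Van Roy 2000; Gopalan and Thoppe 2022), but the present algorithm is tabular and synchronous.

| Reference | Different MDPs | Greedy rollouts | Finding |
|---|---|---|---|
| Tsitsiklis (2002) | ✗ | ✓ | Convergence under discounting |
| Zhang et al. (2021); Chen et al. (2025) | ✗ | ✓ | Rates, assuming contraction |
| Saha et al. (2026) | ✗ | Modified | Rates for a new estimator |
| Jin et al. (2022); Wang et al. (2025) | ✓ | ✗ | Convergence for the averaged MDP |
| Naskar et al. (2025) | ✓ | ✓ | Rates, premised on contraction |
| **This work** | ✓ | ✓ | Universality, divergence, and rates under a sharp-order gap condition |

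*Table 1: Related results on multi-step and distributed value learning.*

The **main contributions** are the following.

1. **Universality.** Two almost identical agents and two-step rollouts suffice to reproduce any inward-pointing polynomial vector field exactly, up to a constant change of speed.
2. **Failure of averaging.** For every stepsize exponent in $(1/2,1)$, there are such instances on which the Polyak–Ruppert average rotates forever. In particular, the average-reward theorem of Naskar et al. (2025) does not hold as stated. Our examples do not concern their general theorem, which assumes a contraction.
3. **A sharp repair.** With heterogeneity $\varepsilon$, all limit points lie within $O(\varepsilon^2)$ of the averaged MDP's solution. An action gap above this radius restores the $1/\sqrt{NT}$ rate.

Universality theorems in a similar spirit exist for competing species (Smale 1976) and, in approximate form, for replicator dynamics (Andrade, Frongillo, and Piliouras 2021). Our construction draws on sliding-mode control (Utkin 1977) and sigma–delta modulation (see Daubechies and DeVore 2003). The new ingredient is that greedy actions in heterogeneous rollouts can serve as exact multipliers, despite the sampling noise.

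## 2 Problem Setup and Our Goal

Agent $i\in\{1,\dots,N\}$ has an MDP $(\mathcal S,\mathcal A,P_i,R_i)$, with common finite sets $\mathcal S$ and $\mathcal A$. For a deterministic policy $\pi$, let

$$(P_i^\pi v)(s,a):=\sum_{s'}P_i(s'|s,a)\,v(s',\pi(s')),\qquad \mathcal T_i^\pi v:=R_i+P_i^\pi v .$$

The greedy policy $\pi_Q$ breaks ties by a fixed order on $\mathcal A$.

At iteration $t$, agent $i$ draws $\sigma_t^i(s,a,k)\sim P_i(\cdot|s,a)$ for all $(s,a)$ and $1\le k\le J$. All draws are independent. The rollout from $(s_0,a_0)$ follows $s_k=\sigma^i_t(s_{k-1},a_{k-1},k)$ and $a_k=\pi_Q(s_k)$, and it returns

$$h_i(Q,\sigma_t^i)(s_0,a_0):=\sum_{k=0}^{J-1}R_i(s_k,a_k)+Q(s_J,a_J).$$

Starting from a deterministic $Q_0$, the server computes

$$Q_{t+1}=Q_t+\alpha_t\Big[\frac1N\sum_{i=1}^Nh_i(Q_t,\sigma_t^i)-Q_t\Big],\qquad \bar Q_T=\frac1T\sum_{t<T}Q_t, \tag{1}$$

where $\alpha_t=(t+1)^{-\alpha}$ and $\alpha\in(1/2,1)$.

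Let $\mathcal F_t$ be generated by the draws before iteration $t$. The bracket in (1) equals $H(Q_t)-Q_t+M_t$, where $\mathbb E[M_t|\mathcal F_t]=0$ and

$$H(Q):=H^{\pi_Q}(Q),\qquad H^\pi:=\frac1N\sum_{i=1}^N(\mathcal T_i^\pi)^J .$$

We write $\|\cdot\|$ for the sup norm and $v\equiv v'$ when $v-v'$ is a constant vector. A *fixed point* satisfies $H(Q)\equiv Q$. The notation $X_t=O^+(a_t)$ means that, almost surely, $\|X_t\|=O(a_tt^\iota)$ for every $\iota>0$.

We work under the following mixing condition.

**(A) Minorization.** There are $\beta\in(0,1)$, $B>0$, and distributions $\nu_i$ such that $P_i(\cdot|s,a)\ge(1-\beta)\nu_i$ and $\|R_i\|_{\rm sp}\le(1-\beta)B$ for all $i,s,a$.

Under (A), every $H^\pi$ is an affine $\beta^J$-contraction in span. Our goal is to determine which dynamics (1) can produce by switching greedily among these contractions.

## 3 Main Result and Applications

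Section 3.1 states the universality theorem. Section 3.2 determines its consequences for averaging and the scale at which they occur.

### 3.1 Universality of the Iteration (1)

Call a polynomial map $f:\mathbb R^n\to\mathbb R^n$ *inward* if $y_jf_j(y)<0$ whenever $y\in[-1,1]^n$ and $|y_j|=1$. For a state $s$, let $\mathbf 1_s$ be the indicator of $\{s\}\times\mathcal A$.

**Theorem 3.1 (Universality).** *For every inward $f$, there is $\kappa>0$ with the following property. Given $N,J\ge2$ and $\varepsilon\in(0,1/2]$, there are $N$ two-action MDPs with a common reward function in $[-1,1]$ and*

$$\big|\,|\mathcal S|\,P_i(s'|s,a)-1\big|\le\varepsilon\qquad\text{for all }i,s,a,s', \tag{2}$$

*together with an affine embedding $y\mapsto Q^y:=Q^\dagger+L\sum_{j=1}^ny_j\mathbf 1_j$, where $L>0$ and $\{1,\dots,n\}\subsetneq\mathcal S$.*

*For every $Q_0$ and $\alpha\in(1/2,1)$, there is an adapted process $(x_t)$ such that, almost surely, $\|Q_t-Q^{x_t}\|_{\rm sp}\to0$, $\limsup_t\|x_t\|<1$, and*

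$$x_{t+1}=x_t+\alpha_t\big[\kappa f(x_t)+\xi_t+r_t\big]. \tag{3}$$

*Here $r_t=O^+(\alpha_t)$, and $(\xi_t)$ is a uniformly bounded martingale difference sequence with uniformly positive definite conditional covariances.*

*If $N\ge3$, then $\mathcal S$ depends only on $f$, and $L\ge c\,\varepsilon^2$ for some $c=c(f,N,J)>0$.*

**Remark 3.2 (Strong Mixing).** These instances satisfy (A) with $\beta=\varepsilon$ and $B=4$. Every affine piece of $H$ therefore contracts by the factor $\varepsilon^J$. For $N\ge3$, one may also take $J\ge|\mathcal S|$.

**Remark 3.3 (Exactness).** The vector field in (3) has no approximation error. The remainder accumulated after time $t$ is $O^+(t^{1-2\alpha})$, which is below the scale $t^{1/2-\alpha}$ of the accumulated noise. Since polynomials are $C^1$-dense on the cube, the limiting ODE can have many sinks, limit cycles, or hyperbolic strange attractors.

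### 3.2 Applications to Polyak–Ruppert Averaging

Averaging would smooth out an ordinary limit cycle. Exactness lets us build a rotation that slows down enough to survive it.

**Theorem 3.4 (Divergence of the Average).** *Let $N,J\ge2$, $\varepsilon\in(0,1/2]$, and $\alpha_*\in(1/2,1)$. There is an instance of Theorem 3.1, with $n=3$ and $f$ depending only on $\alpha_*$, such that the following holds almost surely for every $Q_0$ and $\alpha\in(\alpha_*,1)$. Modulo constants, the limit points of $(\bar Q_T)$ form a circle of span diameter at least $L/2$, and*

$$\liminf_{T\to\infty}\|\bar Q_{2T}-\bar Q_T\|_{\rm sp}>0 .$$

*In particular, $(\bar Q_T)$ does not converge in span, even in probability.*

For the positive result, let $\bar P$ and $\bar R$ be the averages of the $P_i$ and $R_i$. Let $Q^\circ$ solve the average-reward optimality equation of $(\bar P,\bar R)$. Under (A), it is unique modulo constants. Its *action gap* $\Delta$ is the minimum over $s$ of the difference between the two largest entries of $Q^\circ(s,\cdot)$. Define

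$$\varepsilon_p:=\max_{i,s,a}\|P_i(\cdot|s,a)-\bar P(\cdot|s,a)\|_1,\qquad \varepsilon_r:=\max_i\|R_i-\bar R\|_{\rm sp},$$

$$\mathfrak r:=\frac{\varepsilon_p(\varepsilon_r+\varepsilon_pB)}{(1-\beta)^4}\ \text{ if }J\ge2,\qquad \mathfrak r:=0\ \text{ if }J=1 .$$

**Theorem 3.5 (Confinement and Rate).** *Assume (A), and let $\alpha\in(1/2,1)$.*

*(a) Almost surely, $\limsup_t\|Q_t-Q^\circ\|_{\rm sp}\le\mathfrak r$.*

*(b) If $\Delta>\mathfrak r$, then $H$ has a fixed point $Q^*$, unique modulo constants. It satisfies $\pi_{Q^*}=\pi_{Q^\circ}$ and*

$$\mathbb E\|\bar Q_T-Q^*\|_{\rm sp}\le\frac{(J+1)B}{1-\beta^J}\sqrt{\frac{2\ln(|\mathcal S||\mathcal A|)}{NT}}+O(T^{\alpha/2-1}),$$

*where the last constant depends on the instance, $Q_0$, and $\alpha$.*

**Proposition 3.6.** *For every $\varepsilon\in(0,1/4]$, there is an instance with $N=J=|\mathcal S|=|\mathcal A|=2$, $\beta=1/2$, $B=4$, $\varepsilon_p=\varepsilon_r=2\varepsilon$, and $\Delta=\varepsilon^2$ for which $H$ has no fixed point.*

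**Remark 3.7 (Sharp Order).** Theorem 3.4 with $N\ge3$ shows that the radius in Theorem 3.5(a) cannot be of smaller order than $\varepsilon^2$, whatever center is used. Proposition 3.6 shows the same for the gap condition in (b).

**Remark 3.8 (Dichotomy).** If $N=1$ or $J=1$, then $\mathfrak r=0$. Hence (1) converges in span on all instances satisfying (A) if and only if $\min\{N,J\}=1$.

## 4 Proof Outline

This section explains the arguments and states the main lemmas. The appendix contains complete proofs.

### 4.1 Proof (Sketch) of Theorem 3.1

We store $y_1,\dots,y_n$ in the $Q$-values of $n$ states, called *registers*. At other states, called *switches*, the greedy action flips rapidly between $+1$ and $-1$. Its local time average will be a monomial in $y$.

Take the nonconstant monomials of $f$ together with $y_1,\dots,y_n$. For each such monomial $\mu=y_{j_1}\cdots y_{j_p}$, create a separate chain of $p$ switches. We use the following notation.

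- The $\ell$-th switch $m$ has *level* $\ell$ and label $j(m)=j_\ell$. Its predecessor and successor, when they exist, are $m^-$ and $m^+$.
- The last switch of the chain is $\langle\mu\rangle$, and $\langle j\rangle:=\langle y_j\rangle$.
- For a vector $b$ indexed by switches, $b_{m^-}:=1$ when $m$ has level one.
- For a polynomial $g$ built from these monomials and a constant, $g[b]$ is obtained by replacing each $\mu$ with $b_{\langle\mu\rangle}$.

A *noise sequence* is a martingale difference sequence that is bounded in $L^p$ for every $p<\infty$. We say that $X_t$ has *drift* $g_t$ if, for some noise sequence $(\xi_t)$, almost surely $X_{t+1}=X_t+\alpha_t(g_t+\xi_t)$ for all large $t$.

**Step 1 (Wiring the MDPs).** One agent supplies negative feedback at the switches and lets the registers read them. The remaining agents supply products.

**Lemma 4.1.** *For every $\kappa\in(0,1)$, there are MDPs as in Theorem 3.1 and affine coordinates $\omega=(y,c,z)$ of $Q$ with the following properties. The greedy action $b_m$ at switch $m$ satisfies $b_mz_m=|z_m|$. The process $\omega_t$ has drift $F(\omega_t,b_t)$, where*

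$$\begin{aligned}F^y_j&=\lambda(b_{\langle j\rangle}-y_j)+\kappa f_j[b]+\Pi^y_j,\\ F^z_m&=b_{m^-}y_{j(m)}-b_m-z_m+\Pi^z_m,\\ F^c&=-c+\Pi^c .\end{aligned} \tag{4}$$

*Here $1-\kappa^2\le\lambda\le1$ and $\Pi=K(b)(c,|z|)$, with $|z|$ taken entrywise. The matrix $K(b)$ is affine in $b$, and $\|K(b)\|\le\kappa^2$ whenever $\|b\|\le1$.*

If $c=z=0$, the equations $F^z=0$ force $b_{\langle\mu\rangle}=\mu(y)$, and then $F^y=\kappa f(y)$. The remaining steps justify this substitution for the actual $\pm1$-valued actions.

**Step 2 (Global Trapping).** The feedback $-b_m$ holds $z_m$ near zero when $\|y\|<1$. Inwardness brings every trajectory into this region.

**Lemma 4.2.** *There is $\delta=\delta(f)>0$ such that, if $\kappa$ is small enough in terms of $f$, then almost surely*

$$\limsup_t\|y_t\|<1-\delta,\qquad z_t=O^+(\alpha_t),\qquad c_t=O^+(\sqrt{\alpha_t}).$$

**Step 3 (Eliminating the Greedy Actions).** Because (4) is affine in $b$, a change of variables removes $b$ without any knowledge of how the switches are correlated. A second change removes the first-order effect of $c$.

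**Lemma 4.3.** *If $\kappa$ is small enough in terms of $f$, there is a $C^2$ map $\Xi$ on a neighborhood of $\{\|y\|\le1-\delta,\ c=0,\ z=0\}$ such that $\Xi(y,0,0)=y$ and, for every sign vector $b$,*

$$D\Xi(\omega)F(\omega,b)=\kappa f(\Xi(\omega))+O(\|z\|+\|c\|^2).$$

**Step 4 (Recovering the Recursion).** Taylor's formula for $x_t=\Xi(\omega_t)$ gives (3).

### 4.2 Proof (Sketch) of Theorems 3.4 and 3.5

For Theorem 3.4, one coordinate follows $\dot u=-u^{k+1}$ and the other two rotate with angular speed $u^k$. The angle then grows like $\ln t$, so the iterates turn through a fixed angle between times $T$ and $2T$. For large $k$, the noise cannot stop this rotation.

For Theorem 3.5, the first-order deviations of the agents from their average cancel. Thus (1) is optimistic policy iteration for the averaged MDP with a second-order perturbation.

## 5 Conclusions and Future Directions

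Under (A), greedy rollouts and heterogeneous agents are each compatible with convergence. Together, they can reproduce arbitrary inward polynomial dynamics, at a scale quadratic in the heterogeneity. A general convergence guarantee for this algorithm therefore needs an additional hypothesis, such as an action gap.

Our divergent instances are finely tuned and depend on a lower bound $\alpha_*>1/2$ for the exponent. We do not know whether one instance defeats all exponents, or whether averaging converges on generic instances.

# Appendix

## A Proof of Theorem 3.1

We first collect some estimates. The symbol $\mathcal E_t$ denotes a nonnegative process, possibly different at each occurrence, with $\|\mathcal E_t\|_{L^p}=O(\sqrt{\alpha_t})$ for every $p<\infty$. Markov's inequality and the Borel–Cantelli lemma give $\mathcal E_t=O^+(\sqrt{\alpha_t})$.

For martingale differences and $p\ge2$, the Burkholder and Minkowski inequalities give

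$$\Big\|\sum_ka_k\xi_k\Big\|_{L^p}\le C_p\Big(\sum_ka_k^2\|\xi_k\|_{L^p}^2\Big)^{1/2}. \tag{5}$$

The *filter* of $(\xi_t)$ is defined by $W_0=0$ and $W_{t+1}=(1-\alpha_t)W_t+\alpha_t\xi_t$. The weights in $W_t$ sum to at most one. Each is at most $\alpha_{t-1}$, since $\alpha_k(1-\alpha_{k+1})\le\alpha_{k+1}$. Hence

$$\|W_t\|_{L^p}\le C_p'\sqrt{\alpha_t}\,\max_{k<t}\|\xi_k\|_{L^p}. \tag{6}$$

For a noise sequence, we also have

$$\max_{t/2\le s<t}\frac{\|\sum_{k=s}^{t-1}\alpha_k\xi_k\|}{\sqrt{t-s}}=O^+(\alpha_t),\qquad \sum_{k\ge t}\alpha_k\xi_k=O^+(t^{1/2-\alpha}). \tag{7}$$

The first bound follows from (5) with large $p$, a union bound, and Borel–Cantelli. The second follows from the first by summing over dyadic blocks.

Finally, since $1/t=o(\alpha_t)$, induction shows that for $u_t\ge0$ and $\gamma,q>0$,

$$u_{t+1}\le(1-\gamma\alpha_t)u_t+O(\alpha_tt^{-q})\quad\Longrightarrow\quad u_t=O(t^{-q}). \tag{8}$$

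**Lemma A.1 (Stability).** *Under (A), $\|Q_t\|_{\rm sp}\le B+\mathcal E_t$, and $(M_t)$ is an almost surely bounded noise sequence.*

*Proof.* We have $\|M_t\|\le JB+\|Q_t\|_{\rm sp}$ and $\|H(Q)\|_{\rm sp}\le\beta^J\|Q\|_{\rm sp}+(1-\beta^J)B$. Let $W$ be the filter of $M$, and set $u_t=(\|Q_t-W_t\|_{\rm sp}-B)^+$. Then

$$u_{t+1}\le\big(1-(1-\beta^J)\alpha_t\big)u_t+\alpha_t\|W_t\|_{\rm sp}. \tag{9}$$

Fix $p$, and let $m_t=1+\max_{k\le t}\big\|\|Q_k\|_{\rm sp}\big\|_{L^p}$, which is finite. By (6) and (9), for $t\ge t_0$,

$$m_t\le C(t_0)+C'\sqrt{\alpha_{t_0}}\,m_t,$$

with $C'$ independent of $t_0$. Taking $t_0$ large gives $\sup_tm_t<\infty$. Thus $(M_t)$ is a noise sequence and $\|W_t\|\le\mathcal E_t$. Applying (8) to the $L^p$ norms in (9) gives $u_t\le\mathcal E_t$. The claims follow. ∎

**Lemma A.2 (Barrier).** *Let a scalar process $u_t$ have drift $g_t$, with both sequences almost surely bounded. Almost surely, the following holds for all $u_*\in\mathbb R$ and $\gamma>0$. If $g_t\le-\gamma$ at all large times with $u_t>u_*$, then $(u_t-u_*)^+=O^+(\alpha_t)$.*

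*Proof.* Suppose $t$ is large and $u_t>u_*$. Some $s\in[t/2,t)$ has $u_s\le u_*$. Otherwise, (7) would force a decrease of order $t^{1-\alpha}$ over this interval, contradicting boundedness. For the last such $s$ and any $\iota>0$, (7) gives

$$u_t-u_*\le\alpha_t\big[C-\gamma(t-s-1)+Ct^\iota\sqrt{t-s}\big]\le C'\alpha_tt^{2\iota}.\qquad∎$$

### Step 1 (Wiring the MDPs)

**Proof of Lemma 4.1.** The actions are $\pm1$. All states other than switches are called *passive*. They comprise the registers, a reference state $o$, a rewarding state $\star$, and some auxiliary states when $N=2$. The common reward is

$$R(s,a)=\mathbb 1\{s=\star\}-\mathbb 1\{s\text{ is passive and }a=-1\}.$$

We specify agent $i$ by directed *links* with signed weights $d_i(s,s')$. Weights of parallel links add. No link leaves $\star$, and no link enters or leaves $o$. Let $\chi(s,a)=a$ at switches and $\chi(s,a)=1$ elsewhere. Set

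$$P_i(s'|s,a)=1/|\mathcal S|+\chi(s,a)\,d_i(s,s')\qquad(s'\ne o),$$

and give $o$ the remaining probability.

At a passive state $s$, the two actions have the same transitions. Therefore $H(Q)(s,1)-H(Q)(s,-1)=1$ for every $Q$. By (6) and Lemma A.1,

$$Q_t(s,1)-Q_t(s,-1)\to1\quad\text{almost surely}. \tag{10}$$

It thus suffices to consider policies $\pi$ that choose $1$ at passive states and some sign $b_m$ at each switch $m$.

Represent each vector, modulo constants, by its translate vanishing at $(o,1)$. The uniform part of $P_i$ contributes only a constant, so in this representation

$$(\mathcal T_i^\pi v)(s,a)=R(s,a)+\chi(s,a)\sum_{s'}d_i(s,s')\,v(s',\pi(s')). \tag{11}$$

*Parameters.* Let $\eta>0$ be small, and put $\zeta=\eta^{J+1}$. Let $\Sigma_0$ and $\Sigma_1$ be the sums of $\zeta^k$ over the even and odd $k\in\{0,\dots,J-2\}$, respectively. Define

$$(\theta,\lambda)=\begin{cases}(\eta,\ 1-2\eta^J/N),&N\ge3,\\(\eta^{J+1},\ 1),&N=2,\end{cases}\qquad \rho=\frac{\theta}{1+\zeta\Sigma_1},\qquad L=\eta\rho\Sigma_0 .$$

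Expand $g_j(y):=\lambda y_j+\kappa f_j(y)=g_{j0}+\sum_\mu g_{j\mu}\mu(y)$. For $N\ge3$, set $Q^\dagger=R$. For $N=2$, add a passive state $0$ and set $Q^\dagger=R+\eta\mathbf 1_0$.

We now describe the agents and evaluate $(\mathcal T_i^\pi)^JQ^y$ using (11).

*Agent 1.* For every switch $m$, register $j$, and monomial $\mu$, use these links:

| Link | Weight |
|---|---|
| $m\to\star$ | $\rho$ |
| $m\to m$ | $-\zeta$ |
| $j\to\langle\mu\rangle$ | $N\eta g_{j\mu}$ |
| $j\to\star$ | $NLg_{j0}+N\eta\rho\Sigma_1\sum_\mu g_{j\mu}$ |
| $0\to\star$ (only if $N=2$) | $2\eta$ |

Let $v_k=(\mathcal T_1^\pi)^kQ^y$. Then $v_k(\star,1)=1$ for all $k$. The numbers $e_k=v_k(m,b_m)$ satisfy $e_0=0$ and $e_{k+1}=b_m(\rho-\zeta e_k)$. Since $b_m^2=1$, we get $e_{J-1}=\rho(\Sigma_0b_m-\Sigma_1)$. Consequently,

$$v_J(m,a)=a(\theta-\eta^JLb_m),\qquad v_J(j,1)=NLg_j[b]. \tag{12}$$

The other agents will be chosen so that their values sum to

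$$a\big(\eta^JLb_{m^-}y_{j(m)}-\theta\big)\ \text{ at }(m,a),\qquad N(1-\lambda)Ly_j\ \text{ at }(j,1). \tag{13}$$

*Other agents when $N\ge3$.* Agents beyond the third have no links. In agents 2 and 3, every register has a self-link of weight $\eta$. For a switch $m$, let $i\in\{2,3\}$ have the parity of its level, and let $i'$ be the other index.

- In agent $i$, add $m\to\star$ with weight $-\theta$.
- In agent $i$, add $m\to m^-$ with weight $\eta$. At level one, send this link to $j(m)$ instead.
- If $m^+$ exists, add $m\to j(m^+)$ with weight $-\eta$ in agent $i$ and weight $\eta$ in agent $i'$.

The first link contributes $-a\theta$ at $(m,a)$. In agent $i$, the only link leaving $m^-$ goes to $j(m)$ and has weight $\eta$. Thus the second link contributes $a\eta^JLb_{m^-}y_{j(m)}$. The contributions of the last two links cancel. Each of the two agents also has value $\eta^JLy_j$ at $(j,1)$. This proves (13).

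*The other agent when $N=2$.* For each switch $m$, give agent 2 the following links.

- Add a path of $J$ links from $m$ to $0$.
- At level one, add a path of $J$ links from $m$ to $j(m)$.
- At higher levels, add a path of $J-1$ links from $m$ to $m^-$, and add a link $m^-\to j(m)$.

Each path has its own new passive interior states. All weights are $\eta$, except that each path to $0$ starts with weight $-\eta$.

No link of this agent enters $\star$. Apart from the immediate reward, only walks with exactly $J$ links that end in $\{0,1,\dots,n\}$ contribute. There is no such walk from a passive state. From $m$ there are exactly two, contributing $-a\eta^{J+1}$ and $a\eta^JLb_{m^-}y_{j(m)}$. This again proves (13).

*Coordinates.* Put $\upsilon=\eta^JL/N$. For $Q$ with $Q(o,1)=0$, define $\omega$ by

$$Q(j,1)=Ly_j,\qquad Q(m,a)=\upsilon(c_m+az_m),\qquad Q(s,1)=Q^\dagger(s,1)+\upsilon c_s,$$

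where $s$ ranges over the passive states other than $o$ and the registers. At these states, $H^\pi(Q^y)(s,1)=Q^\dagger(s,1)$. Together with (12) and (13), this gives (4), with $\Pi$ representing $H^\pi(Q)-H^\pi(Q^y)$.

To bound this difference, note that $(Q-Q^y)(s,\pi(s))$ equals $\upsilon(c_s+|z_s|)$ at a switch, and $\upsilon c_s$ or $0$ elsewhere. By (11), its coefficients are sums over walks with $J$ links. Each walk contributes the product of its weights and of the signs $b_m$ met at times $1,\dots,J-1$, multiplied by the initial factor $\chi(s,a)$.

At those times, a walk meets at most one distinct switch. In agent 1, the only links between switches are self-links. In agents 2 and 3 for $N\ge3$, a switch entered by a link leads only to a register. In agent 2 for $N=2$, distinct switches are at least $J-1$ links apart. Since $b_m^2=1$, the matrix $K(b)$ is affine in $b$.

All weights are $O(\eta)$ and $\upsilon\le L$, so $\|K(b)\|=O(\eta^J)$ for sign vectors. By convexity, the same bound holds whenever $\|b\|\le1$.

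Finally, take $\eta=c_0\varepsilon$ with $c_0=c_0(f,\kappa,N,J)$ small. Then (2) and the bounds on $\lambda$ and $K$ hold. For $N\ge3$, the states depend only on $f$, and $L\ge\eta^2/2$. ∎

### Step 2 (Global Trapping)

**Proof of Lemma 4.2.** All statements below hold almost surely at large times. Constants in $O(\kappa)$ and $O(\kappa^2)$ depend only on $f$. By Lemma A.1 and Taylor's formula, any polynomial $u(\omega_t)$ has drift $\nabla u\cdot F+O(\alpha_t)$.

*A coarse bound.* Let $C$ bound the sum of the absolute coefficients of each $f_j$. Put

$$w=\limsup_t\|(c_t,z_t)\|<\infty,\qquad e=(C\kappa+\kappa^2w)/\lambda .$$

Apply Lemma A.2 to each coordinate in (4) and to its negative. This gives, in turn,

$$\limsup\|c_t\|\le\kappa^2w,\qquad\limsup\|y_t\|\le1+e,\qquad\limsup\|z_t\|\le e+\kappa^2w .$$

Thus $(\lambda-2\kappa^2)w\le C\kappa$. Let $h=(C+1)\kappa$. For small $\kappa$, we eventually have $\|(c_t,z_t)\|\le h$ and $\|y_t\|\le1+h$. Hence

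$$F_j^y=b_{\langle j\rangle}-y_j+\kappa f_j[b]+O(\kappa^2),\qquad F^z_m=b_{m^-}y_{j(m)}-b_m-z_m+O(\kappa^2).$$

*A one-sided bound near a face.* Fix $j$, and set $u=-z_{\langle j\rangle}-h(1+h-y_j)$. If $u>0$, then $z_{\langle j\rangle}<0$ and $b_{\langle j\rangle}=-1$. The drift of $u$ is then

$$-(1+h)(1+y_j)+z_{\langle j\rangle}+O(\kappa^2)\le-(1+y_j)-2h+O(\kappa^2)\le-h/2 .$$

By Lemma A.2, eventually

$$-z_{\langle j\rangle}\le h(1-y_j)+O(\kappa^2). \tag{14}$$

*Entering the cube.* Multiply $b_{m^-}y_{j(m)}-b_m$ by the product of $y_{j(m')}$ over the later switches $m'$ in its chain. Along the chain of $\mu$, these terms telescope to $\mu(y)-b_{\langle\mu\rangle}$. So there are polynomials $\phi_{jm}$, depending only on $f$, with

$$\sum_m\phi_{jm}(y)\big(b_{m^-}y_{j(m)}-b_m\big)=f_j(y)-f_j[b].$$

Define $U=y_j+z_{\langle j\rangle}+\kappa\sum_m\phi_{jm}(y)z_m$. Then $U=y_j+O(\kappa)$, and the drift of $U$ is

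$$\kappa f_j(y)-z_{\langle j\rangle}+O(\kappa^2). \tag{15}$$

By inwardness and compactness, there are $\gamma,\delta>0$, depending only on $f$, such that $3(C+1)\delta\le\gamma/2$ and

$$f_j(y)\le-\gamma\quad\text{whenever }\|y\|\le1+\delta\text{ and }y_j\ge1-3\delta .$$

For small $\kappa$, the inequality $U>1-2\delta$ places $y$ in this set. By (14), the drift (15) is then at most $-\kappa\gamma/2+O(\kappa^2)\le-\kappa\gamma/4$. Lemma A.2 gives $\limsup U_t\le1-2\delta$, so $\limsup y_{t,j}<1-\delta$.

The same argument with the signs of $y_j$, $z_{\langle j\rangle}$, $b_{\langle j\rangle}$, and $U$ reversed handles the opposite face. We choose $\gamma$ and $\delta$ to work for all $2n$ faces.

*Rates.* If $z_m>0$, its drift is now at most $-\delta+O(\kappa^2)\le-\delta/2$. The case $z_m<0$ is symmetric. Thus $z_t=O^+(\alpha_t)$ by Lemma A.2.

Let $W$ be the filter of the noise in $c_t$. By (4),

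$$\|c_{t+1}-W_{t+1}\|\le\big(1-(1-\kappa^2)\alpha_t\big)\|c_t-W_t\|+\alpha_t(\|W_t\|+\|z_t\|).$$

Applying (8) pathwise gives $c_t=O^+(\sqrt{\alpha_t})$. ∎

### Step 3 (Eliminating the Greedy Actions)

**Proof of Lemma 4.3.** Put $X=(y,c)$. By (4), there are affine functions $p,q,U,V$ of $X$ such that

$$F^X=p(X)+U(X)b+O(\|z\|),\qquad F^z=q(X)-V(X)b+O(\|z\|).$$

The matrix $V(y,0)$ is triangular with unit diagonal. Thus $V(X)$ is invertible for $\|y\|\le1$ and small $c$. Define

$$b^*(X)=V^{-1}q,\qquad G(X)=p+Ub^*,\qquad X'=(y',c')=X+UV^{-1}z .$$

In the derivative of $X'$ along $F$, the terms $Ub$ cancel. That derivative is therefore $G(X')+O(\|z\|)$.

At $c=0$, we have $b_m^*=b^*_{m^-}y_{j(m)}$. Hence $b^*_{\langle\mu\rangle}(y,0)=\mu(y)$, and $\|b^*(y,0)\|\le1$ on the cube. Expanding in $c$ gives

$$G^y=\kappa f(y)+\Gamma(y)c+O(\|c\|^2),\qquad G^c=(\Lambda(y)-I)c+O(\|c\|^2). \tag{16}$$

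Here $\Gamma$ and $\Lambda$ are polynomial matrices. Since $\Lambda(y)$ is a block of $K(b^*(y,0))$, we have $\|\Lambda(y)\|\le\kappa^2$ on the cube.

Let $\Phi_s$ be the flow of $\kappa f$, which preserves the cube for $s\ge0$. Let $\Theta_s(y)$ solve $\partial_s\Theta_s=\Lambda(\Phi_s(y))\Theta_s$ with $\Theta_0=I$. Define

$$\Psi(y)=\int_0^\infty e^{-s}\,[D\Phi_s(y)]^{-1}\,\Gamma(\Phi_s(y))\,\Theta_s(y)\,ds .$$

Gronwall's inequality for the variational equations bounds $\Phi_s$, $[D\Phi_s]^{-1}$, $\Theta_s$, and their first two derivatives in $y$ by $O(e^{C_1\kappa s})$. The constant $C_1$ in the exponent depends only on $f$. For small $\kappa$, the integral and its first two derivatives therefore converge uniformly, and $\Psi$ is $C^2$ on the open cube.

Let $I_s(y)$ denote the integrand. The identities $D\Phi_{s+r}(y)=D\Phi_s(\Phi_r(y))D\Phi_r(y)$ and $\Theta_{s+r}(y)=\Theta_s(\Phi_r(y))\Theta_r(y)$ give

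$$\Psi(\Phi_r(y))=e^rD\Phi_r(y)\Big[\int_r^\infty I_s(y)\,ds\Big]\Theta_r(y)^{-1}.$$

Differentiating at $r=0$ yields

$$\Gamma+D\Psi[\kappa f]+\Psi(\Lambda-I)=\kappa\,Df\,\Psi . \tag{17}$$

Now set $\Xi=y'+\Psi(y')c'$, so that $\Xi(y,0,0)=y$. By (16) and (17), its derivative along $F$ is

$$\kappa f(y')+\kappa Df(y')\Psi(y')c'+O(\|z\|+\|c\|^2)=\kappa f(\Xi)+O(\|z\|+\|c\|^2).\qquad∎$$

### Step 4 (Recovering the Recursion)

**Proof of Theorem 3.1.** Fix $\kappa$ as in Lemmas 4.2 and 4.3. Choose a compact convex neighborhood $\mathcal K$ of $\{\|y\|\le1-\delta,\ c=0,\ z=0\}$ on which Lemma 4.3 holds and $\partial_y\Xi$ is invertible.

Call $t$ *good* if $\omega_t\in\mathcal K$ and all differences in (10) lie in $[1/2,2]$. Almost surely, all large times are good. Let $\mathsf A$ be the linear part of $Q\mapsto\omega$, which is onto. At good times, set

$$x_t=\Xi(\omega_t),\qquad\xi_t=D\Xi(\omega_t)\,\mathsf A M_t .$$

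At other times, use the same formulas with $Q_t$ replaced by $Q^\dagger$, including in the sampling noise. Then $(\xi_t)$ is a uniformly bounded martingale difference sequence.

Define $r_t$ by (3). Taylor's formula and Lemmas 4.2 and 4.3 give

$$r_t=O(\alpha_t+\|z_t\|+\|c_t\|^2)=O^+(\alpha_t).$$

They also give $x_t-y_t\to0$. Together with (10), this proves $\|Q_t-Q^{x_t}\|_{\rm sp}\to0$ and $\limsup\|x_t\|<1$.

It remains to bound the covariance from below. In both cases above, the greedy action at $o$ and $\star$ is $1$. Condition on $\mathcal F_t$ and on agent 1's draws with $k\ge2$. The coordinates of $h_1$ are then independent, since each depends only on its own first transition.

With probability $1/|\mathcal S|$, we have $\sigma^1_t(o,1,2)=\sigma_t^1(\star,1,2)$. On this event, first moving to $\star$ gives a return exactly one larger than first moving to $o$. Each move has probability at least $1/(2|\mathcal S|)$, so every coordinate has conditional variance at least $1/(4|\mathcal S|)$.

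The law of total covariance and the independence of the agents now show that the sampling noise has conditional covariance at least $I/(4N^2|\mathcal S|^2)$. The matrix $D\Xi\,\mathsf A$ has full row rank on the compact set $\mathcal K$, which completes the proof. ∎

## B Proofs of the Applications

### B.1 Divergence of the Average

**Proof of Theorem 3.4.** Choose an even $k\ge2$ with $1/(2k+2)\le\alpha_*-1/2$. Write $x=(u,w)\in\mathbb R\times\mathbb C$, and take

$$f(u,w)=\big(-u^{k+1},\ \psi(w)w+\mathrm i\,u^kw\big),\qquad\psi(w)=|w|^k\big(\tfrac14-|w|^2\big).$$

This field is polynomial, and it is clearly inward at $u=\pm1$. Suppose one real component of $w$ is $\pm1$ and the other is $s$. The outward component of $f$ is then at most $-3/4-s^2+|s|<0$. Thus Theorem 3.1 applies.

Fix $q$ with $1/(2k+2)<q<\alpha-1/2$. Then

$$(k+1)q>\tfrac12,\qquad kq>1-\alpha . \tag{18}$$

Set $\phi_t=\sum_{s<t}\kappa\alpha_su_s^k$ and $v_t=e^{-\mathrm i\phi_t}w_t$. Expanding the exponential in (3) shows that both $X_t=u_t$ and $X_t=v_t$ satisfy

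$$X_{t+1}=X_t+\alpha_t\big[\kappa\varphi(X_t)+\xi'_t+r'_t\big],$$

with $\varphi(u)=-u^{k+1}$ and $\varphi(v)=\psi(v)v$, respectively. In each case $r'_t=O^+(\alpha_t)$. The martingale differences $\xi'_t$ are uniformly bounded, and their conditional variances are bounded away from zero.

Define

$$S_t=\sum_{s\ge t}\alpha_s\xi'_s,\qquad E_t=S_t+\sum_{s\ge t}\alpha_sr'_s,\qquad\hat X_t=X_t+E_t .$$

By (7),

$$E_t=o(t^{-q}),\qquad\hat X_{t+1}=\hat X_t+\kappa\alpha_t\varphi(X_t). \tag{19}$$

The next claim is an anti-concentration argument in the spirit of Pemantle (1990).

**Claim B.1.** *Almost surely, $|\hat X_t|\ge t^{-q}$ infinitely often.*

*Proof.* Let $a_t=t^{1/2-\alpha}$. On the event where the claim fails, $X_t=O(t^{-q})$. Summing the recursion from $t$ to infinity and using (18) gives

$$X_t+S_t=O\big(t^{1-\alpha-(k+1)q}\big)+O^+(t^{1-2\alpha})=o(a_t). \tag{20}$$

Conditionally on $\mathcal F_t$, the variable $S_t$ has mean zero, second moment at least $ca_t^2$, and fourth moment at most $Ca_t^4$. So $Z_t=|X_t+S_t|^2$ satisfies

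$$\mathbb E[Z_t|\mathcal F_t]\ge|X_t|^2+ca_t^2,\qquad\mathbb E[Z_t^2|\mathcal F_t]\le8(|X_t|^4+Ca_t^4).$$

By the Paley–Zygmund inequality, the event $A_t=\{Z_t\ge ca_t^2/2\}$ has conditional probability at least some constant $c'>0$.

Hence $\mathbb P(\bigcup_{s\ge t_0}A_s|\mathcal F_t)\ge c'$ for all $t\ge t_0$. By Lévy's zero–one law, this union has probability one. Thus $A_t$ occurs infinitely often almost surely, and (20) has probability zero. ∎

*The angular speed.* Take $X=u$. If $t$ is large and $|\hat u_t|\ge t^{-q}$, then $u_t=\hat u_t(1+o(1))$. By (19),

$$\hat u_{t+1}^{-k}=\hat u_t^{-k}+k\kappa\alpha_t(1+o(1)).$$

By (18), $\alpha_t=o\big((t+1)^{kq}-t^{kq}\big)$. The inequality $\hat u_t^{-k}\le t^{kq}$ therefore persists once it holds at a large time. Claim B.1 provides such a time. It follows that $u_t^{-k}\sim k\kappa t^{1-\alpha}/(1-\alpha)$, and so

$$\phi_{t+1}-\phi_t\sim\tau/t,\qquad\tau:=(1-\alpha)/k\in(0,1/4). \tag{21}$$

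*The radius.* Take $X=v$. The bounded sequence $p_t=|\hat v_t|^2$ satisfies

$$p_{t+1}=p_t+\alpha_t\big[2\kappa p_t^{k/2+1}(\tfrac14-p_t)+o(1)\big].$$

For large $t$, the bracket is uniformly positive on each compact subset of $(0,1/4)$ and uniformly negative on each compact subset of $(1/4,\infty)$. Since $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, the sequence converges to $0$ or $1/4$.

Suppose the limit is $0$. Then $\psi(v_t)\ge0$ eventually. Moreover, the real inner product $\langle\hat v_t,v_t\rangle$ is nonnegative whenever $|\hat v_t|\ge|E_t|$. At such times, (19) gives $|\hat v_{t+1}|\ge|\hat v_t|$.

Claim B.1 provides a large $t$ with $|\hat v_t|\ge t^{-q}\ge\sup_{s\ge t}|E_s|$. From that time on, $|\hat v_s|$ never decreases, which is a contradiction. Hence $|v_t|\to1/2$.

*The phase.* Since $\psi$ is real, for large $t$ we have

$$\arg(v_{t+1}/v_t)=\alpha_t\,\mathrm{Im}(\xi_t'/v_t)\,\mathbb 1\{|v_t|\ge1/4\}+O^+(\alpha_t^2).$$

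The first terms are the increments of an $L^2$-bounded martingale, and the remainders are summable. Thus $v_t\to v_\infty$ with $|v_\infty|=1/2$.

*The average.* By (21), $\phi_{\lfloor sT\rfloor}-\phi_T\to\tau\ln s$ for each $s>0$. Dominated convergence gives

$$e^{-\mathrm i\phi_T}\bar w_T=\int_0^1e^{\mathrm i(\phi_{\lfloor sT\rfloor}-\phi_T)}v_{\lfloor sT\rfloor}\,ds\ \longrightarrow\ \frac{v_\infty}{1+\mathrm i\tau}.$$

The angles $\phi_T$ tend to infinity with vanishing increments. So the limit points of $\bar w_T$ fill the circle of radius $1/(2\sqrt{1+\tau^2})>1/4$. Also,

$$|\bar w_{2T}-\bar w_T|\to\frac{|2^{\mathrm i\tau}-1|}{2\sqrt{1+\tau^2}}>0 .$$

Finally, $\bar u_T\to0$ and $\|\bar Q_T-Q^{\bar x_T}\|_{\rm sp}\to0$. Since $\|Q^x-Q^{x'}\|_{\rm sp}\ge L\|x-x'\|$, the theorem follows. ∎

### B.2 Confinement and Rate

For a vector $v$, write $[v]_+=\max\{0,\max_kv(k)\}$.

**Lemma B.2.** *Let $v_0$ be deterministic, $\gamma\in[0,1)$, $e\ge0$, and let $(\xi_t)$ be a noise sequence. If, coordinatewise,*

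$$v_{t+1}\le(1-\alpha_t)v_t+\alpha_t\big[(\gamma[v_t]_++e+\mathcal E_t)\mathbf 1+\xi_t\big],$$

*then $[v_t]_+\le e/(1-\gamma)+\mathcal E_t$.*

*Proof.* Let $W$ be the filter of $\xi$, and set $u_t=([v_t-W_t]_+-e/(1-\gamma))^+$. By (6), $u_{t+1}\le(1-(1-\gamma)\alpha_t)u_t+\alpha_t\mathcal E_t$. Take $L^p$ norms and apply (8). ∎

**Proof of Theorem 3.5(a).** Fix $\pi$ and $Q$. Let $\bar{\mathcal T}^\pi$ be the policy operator of the averaged MDP, and put $v_k=(\bar{\mathcal T}^\pi)^kQ$. Then $\|v_k\|_{\rm sp}\le B_Q:=\max\{B,\|Q\|_{\rm sp}\}$.

The differences $e_{i,k}=(\mathcal T_i^\pi)^kQ-v_k$ satisfy

$$e_{i,k+1}=P_i^\pi e_{i,k}+(R_i-\bar R)+(P_i^\pi-\bar P^\pi)v_k .$$

Since $\|(P_i^\pi-\bar P^\pi)v\|_{\rm sp}\le\varepsilon_p\|v\|_{\rm sp}$, we get $\|e_{i,k}\|_{\rm sp}\le(\varepsilon_r+\varepsilon_pB_Q)/(1-\beta)$. Averaging over $i$ removes the last two terms and leaves

$$\bar e_{k+1}=\bar P^\pi\bar e_k+\frac1N\sum_i(P_i^\pi-\bar P^\pi)e_{i,k}.$$

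Therefore,

$$\|H^\pi(Q)-(\bar{\mathcal T}^\pi)^JQ\|_{\rm sp}\le\frac{\varepsilon_p(\varepsilon_r+\varepsilon_pB_Q)}{(1-\beta)^2}, \tag{22}$$

and the left side is zero when $J=1$.

Let $\bar\nu$ be the average of the $\nu_i$. Define $G^\pi$ in the same way as $\bar P^\pi$, using $\bar P(\cdot|s,a)-(1-\beta)\bar\nu$. This matrix is nonnegative and has row sums $\beta$.

Put $\mathcal D^\pi v=\bar R+G^\pi v$, so that $\mathcal D^\pi v\equiv\bar{\mathcal T}^\pi v$. Then $\mathcal Dv:=\mathcal D^{\pi_v}v=\max_\pi\mathcal D^\pi v$ is a discounted Bellman operator. We represent $Q^\circ$ by its fixed point.

Let $\Omega=(1-\beta)^2\mathfrak r$ and $\pi_t=\pi_{Q_t}$. By (22) and Lemma A.1, we can shift the iterates by constants so that

$$Q_{t+1}=Q_t+\alpha_t\big[(\mathcal D^{\pi_t})^JQ_t-Q_t+e_t+M_t\big],\qquad\|e_t\|\le\Omega/2+\mathcal E_t .$$

We now use the one-sided residual argument of Tsitsiklis (2002). Put $\delta_t=\mathcal DQ_t-Q_t$ and $G_t=G^{\pi_t}$. Then $(\mathcal D^{\pi_t})^JQ_t-Q_t=\sum_{k<J}G_t^k\delta_t$. Since $\mathcal DQ_{t+1}\ge\mathcal D^{\pi_t}Q_{t+1}$,

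$$\delta_{t+1}\ge(1-\alpha_t)\delta_t+\alpha_t\big[G_t^J\delta_t+(G_t-I)(e_t+M_t)\big].$$

Lemma B.2 gives $[-\delta_t]_+\le\Omega/(1-\beta^J)+\mathcal E_t$.

Next, monotonicity and the expansion in $\delta_t$ give

$$(\mathcal D^{\pi_t})^JQ_t\le\mathcal D^JQ_t\le Q^\circ+\beta[Q_t-Q^\circ]_+\mathbf 1,$$

$$(\mathcal D^{\pi_t})^JQ_t\ge Q^\circ-\Big(\beta[Q^\circ-Q_t]_++\frac{\beta-\beta^J}{1-\beta}[-\delta_t]_+\Big)\mathbf 1 .$$

Two more applications of Lemma B.2 yield

$$[Q_t-Q^\circ]_+\le\frac{\Omega}{2(1-\beta)}+\mathcal E_t,\qquad[Q^\circ-Q_t]_+\le\frac{\Omega}{2(1-\beta)}+\frac{\beta\Omega}{(1-\beta)^2}+\mathcal E_t .$$

Adding these bounds gives

$$\|Q_t-Q^\circ\|_{\rm sp}\le\mathfrak r+\mathcal E_t, \tag{23}$$

which proves (a). ∎

**Proof of Theorem 3.5(b).** Let $\pi^\circ=\pi_{Q^\circ}$. If $\|Q-Q^\circ\|_{\rm sp}<\Delta$, then $\pi_Q=\pi^\circ$. By (23), $\mathbb P(\pi_t\ne\pi^\circ)$ decays faster than every power of $t$. By Lemma A.1, the span of $\chi_t:=H(Q_t)-H^{\pi^\circ}(Q_t)$ is therefore $O(t^{-2})$ in every $L^p$.

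Let $A$ be the linear part of the contraction $H^{\pi^\circ}$, and let $Q^*$ be its fixed point modulo constants. The error $D_t=Q_t-Q^*$ satisfies

$$D_{t+1}\equiv D_t-\alpha_t(I-A)D_t+\alpha_t(M_t+\chi_t). \tag{24}$$

Subtracting the filter of $M$ and applying (8) gives $\|D_t\|_{\rm sp}\le\mathcal E_t$. With (23), this shows $\|Q^*-Q^\circ\|_{\rm sp}\le\mathfrak r<\Delta$. Thus $\pi_{Q^*}=\pi^\circ$, and $Q^*$ is a fixed point of $H$.

Any fixed point of $H$ is, modulo constants, a constant trajectory of the noiseless recursion. The proof of (23) also applies to that recursion. Every fixed point therefore has greedy policy $\pi^\circ$, which gives uniqueness.

Summing (24), we obtain

$$(I-A)\sum_{t<T}D_t\equiv\sum_{t<T}M_t+\sum_{t<T}\chi_t+\sum_{t<T}\frac{D_t-D_{t+1}}{\alpha_t}.$$

The second sum has expected span $O(1)$. Summation by parts and $\mathbb E\|D_t\|_{\rm sp}=O(t^{-\alpha/2})$ bound the expected span of the third sum by $O(T^{\alpha/2})$.

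In the first sum, times with $\|Q_t\|_{\rm sp}>2B$ contribute $O(1)$ in expectation, by Lemma A.1. At all other times, each agent's return lies in an interval of length at most $(J+1)B$. By Hoeffding's lemma and independence across agents, each coordinate of the remaining martingale is sub-Gaussian with variance proxy $T(J+1)^2B^2/(4N)$. Its expected span is thus at most

$$(J+1)B\sqrt{2T\ln(|\mathcal S||\mathcal A|)/N}.$$

Divide by $T$ and use $\|(I-A)v\|_{\rm sp}\ge(1-\beta^J)\|v\|_{\rm sp}$ to conclude. ∎

### B.3 An Instance Without a Fixed Point

**Proof of Proposition 3.6.** Use states $\{o,s\}$, actions $a=\pm1$, and agents $i=\pm1$. Transitions from $o$ are uniform, with $R_i(o,1)=0$ and $R_i(o,-1)=-1$. At $s$, set

$$P_i(s|s,a)=\tfrac12-i\varepsilon a,\qquad R_i(s,a)=a\big(\varepsilon^2/2+i\varepsilon\big).$$

The stated values of $\beta$, $B$, $\varepsilon_p$, and $\varepsilon_r$ follow directly. The averaged kernel is uniform, so $Q^\circ\equiv\bar R$ and $\Delta=\varepsilon^2$.

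Suppose $Q$ is a fixed point, normalized by $Q(o,1)=0$. Then $Q(o,-1)=-1$, so $\pi_Q(o)=1$. Let $b=\pi_Q(s)$. Computing as in (11) and averaging the two agents gives

$$Q(s,a)=a\big[\varepsilon^2/2-\varepsilon^2b+\varepsilon^2b\,Q(s,b)\big].$$

Thus $Q(s,a)=az$, where $(1-\varepsilon^2)z=\varepsilon^2(1/2-b)$. For either value of $b$, this gives $bz<0$, contradicting the greediness of $b$. ∎

## References

- Andrade, G. P.; Frongillo, R.; and Piliouras, G. 2021. Learning in matrix games can be arbitrarily complex. *Conference on Learning Theory*.
- Chen, Z.; Zhang, S.; Zhang, Z.; Haque, S. U.; and Maguluri, S. T. 2025. A non-asymptotic theory of seminorm Lyapunov stability: From deterministic to stochastic iterative algorithms. arXiv:2502.14208.
- Daubechies, I.; and DeVore, R. 2003. Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics* 158.
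- de Farias, D. P.; and Van Roy, B. 2000. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications* 105.
- Gopalan, A.; and Thoppe, G. 2022. Does DQN learn? arXiv:2205.13617.
- Jin, H.; Peng, Y.; Yang, W.; Wang, S.; and Zhang, Z. 2022. Federated reinforcement learning with environment heterogeneity. arXiv:2204.02634.
- Naskar, A.; Thoppe, G.; and Gupta, V. 2025. Parameter-free optimal rates for nonlinear semi-norm contractions with applications to $Q$-learning. arXiv:2508.05984.
- Pemantle, R. 1990. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18.
- Polyak, B. T.; and Juditsky, A. B. 1992. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30.
- Saha, K.; Deb, A.; Jonsson, A.; and Basu, D. 2026. Non-asymptotic convergence of average-reward Q-learning with options. arXiv:2610.20347.
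- Smale, S. 1976. On the differential equations of species in competition. *Journal of Mathematical Biology* 3.
- Tsitsiklis, J. N. 2002. On the convergence of optimistic policy iteration. *Journal of Machine Learning Research* 3.
- Utkin, V. 1977. Variable structure systems with sliding modes. *IEEE Transactions on Automatic Control* 22.
- Wang, M.; Yang, P.; and Su, L. 2025. On the convergence rates of federated Q-learning across heterogeneous environments. *Transactions on Machine Learning Research*. arXiv:2409.03897.
- Zhang, S.; Zhang, Z.; and Maguluri, S. T. 2021. Finite sample analysis of average-reward TD learning and $Q$-learning. *Advances in Neural Information Processing Systems* 34.
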